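\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\RN}{\mathrm{RN}}
\newcommand{\RL}{\mathcal R_L}
\newcommand{\RF}{\mathcal R_F}
\newcommand{\one}{\mathbf 1}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}\ }
\newcommand{\fin}{\hfill$\blacksquare$\medskip}

\begin{document}
\begin{frontmatter}

\title{Local sliding-mode lockdowns attain the optimal steady plan in SEIR networks with reciprocal contacts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bisiacco and Pillonetto described the Australian strategy of short and sharp lockdowns by a sliding-mode law for one well-mixed population, and left its efficiency open. In practice such lockdowns are local, and each one affects places that had no part in the decision. We show that uncoordinated local decisions can nevertheless solve the problem of a fully informed planner. The model is an SEIR network with any number of groups and sites. Contacts are reciprocal, costs are proportional to the time spent closed, and a full lockdown brings the reproduction number below one. Each site applies the law to the current prevalence among its own attendees, with a threshold proportional to the square root of its closing cost per contact. Three results are proved. First, let the susceptible fractions be frozen, and let cases be imported or the network be connected and supercritical. Then the ideal law converges globally for all gains, and its duty-cycles approach the optimal constant restrictions. Second, with depletion of susceptibles, vaccination and hysteresis, the accumulated cost exceeds that of the day-by-day optimal restrictions by at most a constant plus a multiple of the hysteresis width times the horizon. The constants depend on the total depletion, but not on the number of groups or sites. Third, in the frozen model with well-mixed sites, a nondegenerate optimum and a high gain, a small hysteresis makes the local law strictly cheaper than every admissible constant plan. The first result extends to SAIR and SEAIR networks when infectious prevalence is monitored.
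\end{abstract}
\end{frontmatter}

\section{Introduction}

A government that faces an epidemic has to decide when to impose restrictions and where. For the first question, \citet{BPa} proposed a rule modelled on the Australian response to COVID-19. A complete lockdown starts when $\lambda(I-I_0)+\dot I$ rises above a small positive level and ends when it falls below the opposite level. Here $I$ is the prevalence and $I_0$ its target. The rule contains no epidemiological parameter. Its global convergence for the SEIR and SAIR models of a single population was established in \citet{BPb} by two-dimensional arguments. These results say that the rule controls the epidemic. As the conclusions of the first paper point out, they do not say that it is the best choice.

The episodes that motivated the rule took place in Perth, Brisbane and Sydney, and each was decided locally. This brings in the second question. With many connected places there are many ways of holding the reproduction number at one, and their costs can be very different. The benefit of closing one place is spread over the whole network, which a local authority does not know. One would therefore expect local rules to be wasteful, if they settle at all.

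In this paper we prove the opposite for networks with reciprocal contacts and linear lockdown costs. Let every site run the rule on the prevalence among its own attendees, with a threshold given by a square-root formula in two local quantities. With frozen susceptible fractions and no hysteresis, the network converges for every choice of the gains. The fractions of time that the sites spend closed approach the constant restrictions that a fully informed planner would choose. When susceptibles are depleted or vaccinated, the rule follows the moving optimum with an excess cost that we bound. Under further nondegeneracy assumptions, lockdowns of small positive length do strictly better than the planner's constant restrictions.

The reason is reciprocity. In a steady state, the prevalence in a group is proportional to the harm caused by exposing that group to infection. The epidemic thus carries to each site the information about the network that the site needs.

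Optimal constant restrictions on networks have been computed centrally, from mobility data and disease parameters, by \citet{Birge} and \citet{Ma}. Our contact structure contains the one used by the latter. \citet{Preciado} give a local heuristic, which is feasible but not optimal. Local feedback rules have been explored by simulation, for instance in \citet{DellaRossa} and \citet{Bognanni}, and failures of inward-looking regional policies are analysed in \citet{Chandra}. \citet{Walsh} prove that decentralized adaptive gains eliminate an SIS epidemic without knowledge of the network. Their objective is elimination rather than minimal cost. We know of no earlier proof of global convergence, or of optimality, for local on-off rules in SEIR networks.

Several ideas below come from elsewhere. Reading a plant under local feedback as an algorithm for a hidden optimization problem is familiar from congestion control \citep{Kelly} and power systems \citep{Zhao}. Our energy is of Lur'e type, like that of a heavy ball with friction \citep{Attouch}. The duality in Proposition 1 is the one used for minimum compliance in structural design \citep{Bendsoe}. That a latent period can favour intermittent over constant restrictions is shown for planned schedules in \citet{Sheffield}.

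Section \ref{Models} presents the model and the control law. Section \ref{Results} states the theorems and discusses their scope. All proofs are in the Appendix, which follows the Conclusions and also treats the SAIR and SEAIR models.

\section{Network modeling and control}\label{Models}

The population consists of $n$ groups, defined for example by age and residence, with sizes $N_i>0$ summing to one. The fractions of group $i$ that are susceptible, exposed and infected are $S_i,E_i,I_i$. There are $m$ \emph{sites}, such as venues or districts, each of which can be closed. We write $v_k=1$ if site $k$ is open and $v_k=0$ if it is closed. Intermediate values stand for partial restrictions or for sliding. The contact matrix is
$$
B(v)=B_0+\sum_{k=1}^m v_kB_k,\qquad v\in[0,1]^m,
$$
where $B_0$ collects the contacts that survive a full lockdown.

All these matrices have nonnegative entries and are symmetric, which expresses \emph{reciprocity}. For $k\ge1$ we also assume that $B_k$ is nonzero and positive semidefinite, and we call $b_k=\one^TB_k\one$ the contact volume of the site. The basic example is a \emph{well-mixed site}, $B_k=b_k\pi_k\pi_k^T$, where the probability vector $\pi_k$ gives the composition of its attendees. Any sum of such matrices is allowed, so one authority may control many venues.

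The \emph{network SEIR model} is
\begin{subequations}\label{SEIR}
\begin{align}
\dot S_i&=-S_iF_i-\nu_i(t)S_i, \qquad F_i:=\frac{(B(v)I)_i}{N_i}+\iota,\label{Seq}\\
\dot E_i&=S_iF_i-\epsilon_iE_i,\\
\dot I_i&=\epsilon_iE_i-\gamma_iI_i.
\end{align}
\end{subequations}
The rates $\epsilon_i,\gamma_i>0$ may differ between groups. The constant $\iota\ge0$ is the force of infection from abroad, and $\nu_i\ge0$ is a locally bounded vaccination rate. Initial states satisfy $S_i,I_i>0$, $E_i\ge0$ and $S_i+E_i+I_i\le1$. In the \emph{frozen model}, which is the usual low-prevalence approximation, \eqref{Seq} is replaced by $\dot S_i=0$.

With $G=\diag(N_i\gamma_i/S_i)$, the reproduction number $\RN(v,S)$ is the spectral radius of $G^{-1}B(v)$. We set
$$
\RL=\RN(0,S(0)),\qquad \RF=\RN(\one,S(0)),
$$
and \emph{assume throughout that $\RL<1$}.

Closing site $k$ costs $c_k>0$ per day. We normalize $\sum_kc_k=1$, so that costs are measured in days of national lockdown. The government announces one number $\theta>0$. Site $k$ then uses the signal and the threshold
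\begin{equation}\label{thr}
y_k=\sqrt{I^TB_kI/b_k},\qquad I_{0,k}=\theta\sqrt{c_k/b_k}.
\end{equation}
At a well-mixed site, $y_k=\pi_k^TI$ is the prevalence among its usual attendees. If costs are proportional to lost contacts, all thresholds coincide. The gains $\lambda_k>0$ are arbitrary, and $\phi\in[0,1]$ is the relative hysteresis width.

\medskip
\noindent\fbox{\begin{minipage}{.96\textwidth}
{\bf\large Local control law.} Site $k$ monitors
$$
\sigma_k=\frac{\lambda_k(y_k-I_{0,k})+\dot y_k}{I_{0,k}}.
$$
\begin{itemize}
\item If the site is open, it closes as soon as $\sigma_k\ge\phi$.
\item If the site is closed, it reopens as soon as $\sigma_k\le-\phi$.
\end{itemize}
\end{minipage}}
\medskip

For $n=m=1$ this is the law of \citet{BPa}. A site uses only its own signal and threshold. It needs no disease parameter and no information on the other sites.

A \emph{closed-loop trajectory} is any solution with a measurable input $v(t)\in[0,1]^m$ such that, almost everywhere,
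\begin{equation}\label{law}
\sigma_k>\phi\ \Rightarrow\ v_k=0,\qquad \sigma_k<-\phi\ \Rightarrow\ v_k=1.
\end{equation}
For $\phi>0$ this includes the boxed law. It also includes versions with a narrower hysteresis and a bounded error in $\sigma_k$, provided that width and error add up to at most $\phi$. For $\phi=0$ it defines the \emph{ideal law}. Its trajectories exist because $\sigma_k$ is a continuous function of the state, so that \eqref{law} gives an upper semicontinuous differential inclusion with compact convex values \citep{Filippov}. They need not be unique, and our results hold for all of them.

The law will be compared with a planner who knows the whole model. Fix $S$. If $\iota>0$, a \emph{steady plan} is a constant $v\in[0,1]^m$ with $\RN(v,S)<1$. It produces the prevalence $I(v)=\iota(G-B(v))^{-1}N$, and its daily cost is
\begin{equation}\label{plan}
J(v)=\sum_kc_k(1-v_k)+p\,N^TI(v),\qquad p=\iota/\theta^2 .
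\end{equation}
Any price $p>0$ of infection is obtained by choosing $\theta=\sqrt{\iota/p}$. If $\iota=0$, a steady plan is a constant $v\in[0,1]^m$ with $\RN(v,S)\le1$, and $J(v)$ is the first term of \eqref{plan}. In both cases $J^*(S)$ denotes the infimum of $J$ over steady plans. The cost that a trajectory actually incurs at time $t$ is
$$
j(t)=\sum_kc_k(1-v_k(t))+p\,N^TI(t).
$$

\section{Results}\label{Results}

\subsection{Main theoretical finding}

\head{Theorem 1 [Global convergence to the optimal steady plan].} {\it Consider the frozen model. Assume either that $\iota>0$, or that $\iota=0$, $B_0$ is irreducible and $\RF>1$. For all gains $\lambda_k>0$ and every trajectory of the ideal law:
\begin{itemize}
\item[(i)] $I(t)$ converges to a vector $I^*$ with positive entries;
\item[(ii)] every limit point of $\frac1t\int_0^tv$, as $t\to\infty$, is an optimal steady plan, and $\frac1t\int_0^tj\to J^*$;
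\item[(iii)] $I^*$ does not depend on the gains, on $E(0),I(0)$ or on the trajectory, provided that $\iota>0$ or that some optimal plan lies outside $\{0,1\}^m$.
\end{itemize}}

No independence of the sliding surfaces is required, and there may be far more sites than groups.

A single national switch cannot come close to this cost in general. Take two groups with $S_i=1$, $\gamma_i=\gamma$, $\iota=0$, $c=N$ and
$$
B_0=\tfrac\gamma4NN^T,\qquad B_1=\diag(2\gamma N_1,0),\qquad B_2=\diag(0,\tfrac\gamma4N_2).
$$
The plan $(1/4,1)$ has $\RN\le3/4$, so $J^*\le N_1$. A steady plan with $v_1=v_2$ needs $2v_1\le1$ and costs at least $1/2$. The ratio is unbounded as $N_1\to0$.

\subsection{Tuning the control law}

A government may prefer to fix a national level of infection, for instance one compatible with its intensive care capacity. It is then enough to adjust $\theta$.

\head{Corollary 1 [National target].} {\it Consider the frozen model with $\iota>0$. Let $H(v)=N^TI(v)$, with $H(\one)=\infty$ if $\RF\ge1$. For every $\bar H\in[H(0),H(\one))$ there is a $\theta$ for which the ideal law gives $N^TI^*=\bar H$. Every limit point of $\frac1t\int_0^tv$ then minimizes $\sum_kc_k(1-v_k)$ among the steady plans with $H(v)\le\bar H$.}
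\medskip

The square root in \eqref{thr} is forced. Other thresholds can lead to an optimal plan only if they agree with \eqref{thr}, up to a common factor, at all sites that this plan closes partially. This is shown in the Appendix after the proof of Corollary 1.

\subsection{Effect of depletion and of vaccines}

We now return to the full model \eqref{SEIR}, where the optimal plan changes as $S(t)$ falls. For a horizon $t_f$, let
$$
\Lambda=\int_0^{t_f}\max_i\frac{|\dot S_i|}{S_i}\,dt,\qquad
X_0=\sum_i\frac{N_i\,(E_i(0)^2+I_i(0)^2)}{\theta^2S_i(0)}.
$$
These measure the total depletion and the initial outbreak relative to $\theta$.

\head{Theorem 2 [Excess cost over the epidemic].} {\it Every closed-loop trajectory of \eqref{SEIR} satisfies
$$
\int_0^{t_f}j(t)\,dt\le\int_0^{t_f}J^*(S(t))\,dt+C(1+\phi\,t_f),\qquad \max_{t\le t_f}N^TI(t)\le C\theta .
$$
The constant $C$ depends only on upper bounds for $(1-\RL)^{-1}$, $\RF$, $\epsilon_i^{\pm1}$, $\gamma_i^{\pm1}$, $\lambda_k^{-1}$, $\iota/\theta$, $X_0$ and $\Lambda$. It does not otherwise depend on $n$, $m$, the network, $\theta$ or $t_f$.}
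\medskip

Since $\gamma_i\int_0^\infty I_i\le1$, one always has
$$
\Lambda\le\frac1{\min_i\gamma_i}\max_{i,l}\frac{B(\one)_{il}}{N_iN_l}+\iota\,t_f+\int_0^{t_f}\max_i\nu_i\,dt .
$$
So let $\iota=0$ and $\int_0^\infty\max_i\nu_i<\infty$. A planner who observes $S(t)$ could choose, every day, the cheapest restrictions giving $\RN\le1$. However long the epidemic lasts, the ideal local law costs only a bounded number of lockdown days more than those restrictions.

\subsection{Effect of lockdowns of positive length}

Theorem 2 allows hysteresis to cost $O(\phi)$ per day. In a nondegenerate network with a high gain it produces a saving instead. Under the assumptions of Theorem 1, we call the optimum \emph{nondegenerate} if
\begin{itemize}
\item no optimal plan lies in $\{0,1\}^m$, so that $I^*$ is unique;
\item some optimal plan $v^*$ has $0<v_k^*<1$ at every site whose signal at $I^*$ equals its threshold.
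\end{itemize}
The second condition is strict complementarity. For $n=m=1$ and $\iota=0$, both conditions follow from $\RL<1<\RF$.

\head{Theorem 3 [Short-term local lockdowns beat every steady plan].} {\it In addition to the assumptions of Theorem 1, let the sites be well mixed and the optimum nondegenerate. There are $\lambda_0,\kappa>0$ with the following property. For every common gain $\lambda_k=\lambda\ge\lambda_0$, every $E(0),I(0)$, and all sufficiently small $\phi>0$, the boxed law satisfies
$$
\limsup_{t\to\infty}\frac1t\int_0^tj\ \le\ J^*-\kappa\phi^2 .
$$
After a transient, every period of lockdown or of freedom lasts at least $\kappa\phi$. How small $\phi$ must be may depend on $\lambda$ and on the initial state.}

\subsection{Final remarks on the scope of the results}

\begin{itemize}
\item The benchmark is the best steady plan. In Theorem 2 it is evaluated along the susceptible fractions that the local law produces. We do not claim optimality among all time-varying policies, and Theorem 3 shows that their optimal cost can be lower than $J^*$.
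\item Local thresholds are triggers and not hard caps. A site may remain closed and above its threshold because its attendees are infected elsewhere.
\item Reporting delays are covered only insofar as they cause a bounded error in $\sigma_k$. Contacts lost at a closed site are assumed not to move to other sites.
\end{itemize}

\section*{Conclusions}

The sliding-mode law was designed to hold one epidemic curve at a target. In a network with reciprocal contacts and linear costs, copies of it also decide where restrictions should fall. In the frozen model, ideal sliding allocates them as the best steady plan does, and in the full model the excess cost is bounded by Theorem 2. The central authority has to supply one number. Under the assumptions of Theorem 3, the chattering that makes the law practicable also takes its cost below that of every steady plan.

\section{Appendix}

\subsection{SEIR control}

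Introduce
$$
x=I/\theta,\quad f=\iota N/\theta,\quad P=\diag\Big(\frac1{\epsilon_i\gamma_i}\Big),\quad T=\diag\Big(\frac1{\epsilon_i}+\frac1{\gamma_i}\Big).
$$
The entries of $x$ stay positive because $\dot I_i\ge-\gamma_iI_i$. The vector $\psi=P\dot x+Tx$ has the positive entries $(E_i+I_i)/(\gamma_i\theta)$. Differentiating it gives, in both the full and the frozen model,
\begin{equation}\label{mech}
G\dot\psi=G(P\ddot x+T\dot x)=(B(v)-G)x+f .
\end{equation}
Let $\eta_k(x)=(x^TB_kx/c_k)^{1/2}$, which equals $y_k/I_{0,k}$. Then
$$
\sigma_k=\lambda_k(\eta_k-1)+\dot\eta_k,\qquad j=1-c^Tv+f^Tx .
$$
Since $B_k$ is positive semidefinite, the Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
c_k\eta_k\dot\eta_k=\dot x^TB_kx,\qquad c_k\dot\eta_k^2\le\dot x^TB_k\dot x .
\end{equation}
By symmetry and the Perron--Frobenius theorem, $\RN(v,S)$ is the maximum of $z^TB(v)z/z^TGz$ over $z\neq0$. This maximum is nondecreasing in the entries of the contact matrix and of $S$. Hence, at all times and for all $z\in\mathbb R^n$,
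\begin{equation}\label{ray}
z^TB_0z\le\RL\,z^TGz,\qquad \sum_{k\ge1}z^TB_kz\le\RF\,z^TGz .
\end{equation}

The analysis rests on the two functions
\begin{align*}
L(x,v)&=c^Tv+x^T(G-B(v))x-2f^Tx,\\
U(x)&=\max_{v\in[0,1]^m}L(x,v)=x^T(G-B_0)x-2f^Tx+\sum_kc_k\big(1-\eta_k(x)^2\big)_+ .
\end{align*}
We will see that $U$ is both a dual function for the planner and a potential energy for the closed loop. Call a pair $(x,v)$ with $x\ge0$ and $v\in[0,1]^m$ \emph{balanced} if
\begin{equation}\label{bal}
(G-B(v))x=f,\qquad \eta_k(x)<1\Rightarrow v_k=1,\qquad \eta_k(x)>1\Rightarrow v_k=0 .
\end{equation}
The two implications say exactly that $L(x,v)=U(x)$.

\head{Proposition 1 [Optimality certificate].} {\it For every $S\le S(0)$ with positive entries and every $x$,
\begin{equation}\label{weak}
U(x)\ge1-J^*(S).
\end{equation}
Under the assumptions of Theorem 1, the following also hold.
\begin{itemize}
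\item[(a)] If $(x,v)$ is balanced and $x\ne0$, then $x$ has positive entries, $v$ is an optimal plan and $U(x)=1-J^*$. The kernel of $G-B(v)$ is trivial if $\iota>0$ and is spanned by $x$ if $\iota=0$.
\item[(b)] If $x\ge0$, $U(x)=1-J^*$ and $v$ is any optimal plan, then $(x,v)$ is balanced.
\end{itemize}}

\noindent{\bf Proof:} For a steady plan $v$, the matrix $G-B(v)$ is positive semidefinite, and definite if $\iota>0$. Minimizing the quadratic $L(\cdot,v)$ gives
\begin{equation}\label{chain}
1-J(v)=\min_zL(z,v)\le L(x,v)\le U(x),
\end{equation}
and \eqref{weak} follows. In case (b) both inequalities in \eqref{chain} are equalities, and this is \eqref{bal}.

In case (a), suppose first that $\iota>0$. Then $x\ge G^{-1}f>0$ and $G^{-1}B(v)x<x$ entrywise, so $\RN(v,S)<1$. If $\iota=0$, then $x$ is a nonnegative eigenvector of the irreducible matrix $G^{-1}B(v)$. So $x$ is positive, and $\RN(v,S)=1$ is a simple eigenvalue. In both cases $v$ is a steady plan. By \eqref{bal}, equality holds throughout \eqref{chain}, and \eqref{weak} shows that $v$ is optimal. \fin

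Along a closed-loop trajectory, define
\begin{gather*}
K=\dot x^TGP\dot x,\qquad D=\dot x^TGT\dot x,\qquad X=K+x^TGx,\\
W=K+U(x),\qquad Y=U(x)-L(x,v),\qquad M=x^TG\big(P\dot x+\tfrac12Tx\big).
\end{gather*}
Thus $W$ is the energy, and $Y$ measures how far the current decisions are from maximizing $L$. Put $\tau=\max_k\lambda_k^{-1}$ and $\omega(t)=\max_i|\dot S_i|/S_i$. The next result shows that, for $\phi=0$, every mismatch caused by the derivative term in the law removes energy.

\head{Proposition 2 [Energy balance].} {\it There is a function $Z(t)\ge0$ such that, almost everywhere,
\begin{align}
\dot W&\le-2(D+Z)+2\phi\sqrt{\RF X}+\omega X,\label{E1}\\
Y&\le2\tau Z+2\tau^2\big(\RF\,\dot x^TG\dot x+\phi^2\big),\label{E2}\\
\dot M+j&=1-U+K+Y+x^T\dot G\big(P\dot x+\tfrac12Tx\big).\label{E3}
\end{align}}

\noindent{\bf Proof:} Set $(\chi_k,s_k)=(1,1)$ if $\eta_k<1$ and $(\chi_k,s_k)=(0,-1)$ otherwise. Let $e_k=|v_k-\chi_k|$, so that $v_k-\chi_k=-s_ke_k$, and let $q_k=s_k\dot\eta_k+\phi$.

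Suppose that $e_k>0$. If $\eta_k<1$, then $v_k<1$ and \eqref{law} gives $\sigma_k\ge-\phi$. If $\eta_k\ge1$, then $v_k>0$ and $\sigma_k\le\phi$. Both cases read $\lambda_k|1-\eta_k|\le q_k$. Therefore
\begin{equation}\label{key}
e_k>0\ \Rightarrow\ |1-\eta_k|\le\tau q_k,\qquad\text{and}\qquad Z:=\sum_kc_ke_k\eta_kq_k\ge0 .
\end{equation}

The derivative of $(1-\eta_k^2)_+$ is $-2\chi_k\eta_k\dot\eta_k$ almost everywhere. From \eqref{mech} and \eqref{CS},
\begin{equation}\label{Wdot}
\dot W=-2D+2\sum_kc_k(v_k-\chi_k)\eta_k\dot\eta_k+\dot x^T\dot GP\dot x+x^T\dot Gx .
\end{equation}
The sum equals $-Z+\phi\sum_kc_ke_k\eta_k$. By $\sum_kc_k=1$ and \eqref{ray},
$$
\sum_kc_k\eta_k\le\Big(\sum_kc_k\eta_k^2\Big)^{1/2}\le\sqrt{\RF X}.
$$
Since $|\dot G_{ii}|\le\omega G_{ii}$, this proves \eqref{E1}.

Next, $Y=\sum_kc_ke_k|1-\eta_k^2|$. When $e_k>0$, \eqref{key} gives
$$
|1-\eta_k^2|\le2\eta_k|1-\eta_k|+|1-\eta_k|^2\le2\tau\eta_kq_k+2\tau^2(\dot\eta_k^2+\phi^2).
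$$
Summing and using \eqref{CS} and \eqref{ray} proves \eqref{E2}. Finally, by \eqref{mech},
$$
x^TG(P\ddot x+T\dot x)=x^T(B(v)-G)x+f^Tx=1-j-L(x,v).
$$
Differentiating $M$ and writing $L=U-Y$ gives \eqref{E3}. \fin

We also record that \eqref{ray} and Young's inequality give
\begin{equation}\label{coer}
\frac{1-\RL}2X-\frac{2f^TG^{-1}f}{1-\RL}\le W\le X+1,\qquad f^TG^{-1}f\le\frac{(\iota/\theta)^2}{\min_i\gamma_i}.
\end{equation}

\head{Proof of Theorem 1:} Here $\phi=\omega=0$. Note that $J^*>0$. For $\iota>0$ this holds because $I(v)\ge\iota G^{-1}N$. For $\iota=0$ the steady plans form a compact set that does not contain $\one$.

\head{Step 1 [Limit points are balanced].} By \eqref{E1} and \eqref{coer}, $W$ decreases to a finite limit, $x$ and $\dot x$ are bounded, and $\dot x\in L^2(0,\infty)$. By \eqref{mech}, $\ddot x$ is bounded. Hence $\dot x\to0$, and $\dot\eta_k\to0$ by \eqref{CS}.

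Let $x(t_l)\to\bar x$ with $t_l\to\infty$. The convergence is then uniform on the intervals $[t_l,t_l+1]$. Along a subsequence, the averages of $v$ over these intervals tend to some $\bar v$. Integrating \eqref{mech} over them gives $(G-B(\bar v))\bar x=f$. If $\eta_k(\bar x)\neq1$, then for large $l$ the sign of $\sigma_k$ on the whole interval is that of $\eta_k(\bar x)-1$. So $(\bar x,\bar v)$ is balanced. Moreover $U(\bar x)=\lim W$.

\head{Step 2 [Zero is not a limit point].} For $\iota>0$ this follows from \eqref{bal}. Let $\iota=0$ and suppose that $0$ is a limit point. Then $\lim W=U(0)=1$. A nonzero limit point would have $U=1-J^*<1$ by Proposition 1(a), so $x\to0$. Hence $\psi\to0$, and $v=\one$ for large $t$. Take a positive vector $\zeta$ with $B(\one)\zeta=\RF G\zeta$. For large $t$,
$$
\frac d{dt}\,\zeta^TG\psi=(\RF-1)\,\zeta^TGx>0 .
$$
A positive increasing function cannot tend to zero, so we have a contradiction.

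\head{Step 3 [There is only one limit point].} Fix a pair $(\bar x,\bar v)$ from Step 1. By Proposition 1, every limit point of every trajectory forms a balanced pair with every optimal plan, and in particular with $\bar v$. If $\iota>0$, it therefore equals $\bar x$. If $\iota=0$, it lies on the ray through $\bar x$. If some optimal plan has $0<v_k<1$, the condition $\eta_k=1$ selects one point of this ray. This proves (iii), and (i) in these cases.

In the remaining case $\iota=0$, and the limit set is a compact connected subset of the ray. Suppose that it is a segment of positive length. Choose an interior point $x'$ with $\eta_k(x')\ne1$ for all $k$. As $(x',\bar v)$ is balanced, we have $v(t)=\bar v$ whenever $t$ is large and $x(t)$ is near $x'$. At such times $\Psi=\bar x^TG\psi$ satisfies
$$
\dot\Psi=\bar x^T(B(\bar v)-G)x=0 .
$$
Now $\Psi-\bar x^TGTx\to0$, the distance from $x(t)$ to the segment tends to zero, and $x\mapsto\bar x^TGTx$ is injective on the segment. So, for large $t$, $\dot\Psi=0$ whenever $\Psi$ lies in a fixed small interval around $\bar x^TGTx'$. Thus $\Psi$ cannot cross that interval, and the two ends of the segment cannot both be limit points. This proves (i).

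\head{Step 4 [Duty-cycles].} Let $x^*=I^*/\theta$ and let $\bar v$ be a limit point of $\frac1t\int_0^tv$. Averaging \eqref{mech} over $[0,t]$ gives $(G-B(\bar v))x^*=f$. A site with $\eta_k(x^*)<1$ is eventually always open, and one with $\eta_k(x^*)>1$ is eventually always closed. So $(x^*,\bar v)$ is balanced and $\bar v$ is optimal. The corresponding limit of $\frac1t\int_0^tj$ is $1-c^T\bar v+f^Tx^*=J(\bar v)=J^*$. \fin

\head{Proof of Corollary 1:} The point $x^*$ is the unique minimizer of $U$ on $x\ge0$. The function $U$ depends on $\theta$ only through $f$, and it is coercive locally uniformly in $\theta$. So $N^TI^*$ is continuous in $\theta$.

Let $\bar v$ be an optimal plan. Since $I^*=I(\bar v)\ge\iota G^{-1}N$, for small $\theta$ all signals exceed their thresholds. Then $\bar v=0$ and $N^TI^*=H(0)$. For large $\theta$, either $\bar v=\one$, or some site has $\max_iI_i^*\ge y_k\ge\theta\sqrt{c_k/b_k}$. In both cases $N^TI^*>\bar H$. Hence $N^TI^*=\bar H$ for some $\theta$. For this $\theta$, the inequalities $J(v)\ge J(\bar v)$ and $H(v)\le H(\bar v)$ imply $c^Tv\le c^T\bar v$. \fin

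\noindent{\bf Remark [Necessity of the square root].} Any positive thresholds $I'_{0,k}$ are of the form \eqref{thr} for fictitious costs proportional to $b_k(I'_{0,k})^2$. By Theorem 1 they lead to a limit $I'$ and to a limiting plan $v'$. At $I'$, the signal equals $I'_{0,k}$ wherever $0<v_k'<1$. If $v'$ is optimal for the true costs, then $(x^*,v')$ is balanced by Proposition 1(b). So $I'$ is a multiple of $I^*$, and at those sites $I'_{0,k}$ is the same multiple of $I_{0,k}$.

\head{Proof of Theorem 2:} The letter $C$ denotes constants with the dependence allowed in the statement. Those in Step 1 do not involve $X_0$ or $\Lambda$.

\head{Step 1 [One inequality for size and cost].} Both $K$ and $\dot x^TG\dot x$ are at most $CD$. By \eqref{E2}, every sufficiently large constant $\beta$ therefore satisfies
$$
2K+Y\le2\beta(D+Z)+2\tau^2\phi^2 .
$$
Also $|M|\le CX$, and the last term of \eqref{E3} is at most $C\omega X$. By \eqref{coer}, we can fix such a $\beta$ and then a constant $\beta'$ so that $V=\beta W+M+\beta'$ obeys
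$$
1+X\le V\le C(1+X).
$$
Adding $\beta$ times \eqref{E1} to \eqref{E3} and using $\phi\le1$, we get
\begin{equation}\label{master}
\dot V+j\le1-W+C\phi\,(1+\sqrt X)+C\omega X .
\end{equation}

\head{Step 2 [Size].} Since $j\ge0$, \eqref{master} and \eqref{coer} imply $\dot V\le C-V/C+C\omega V$. Gronwall's inequality gives $V(t)\le(V(0)+C^2)e^{C\Lambda}$ for $t\le t_f$. As $X(0)\le CX_0$, we conclude that $X\le C$ on $[0,t_f]$. Then
$$
N^TI\le\theta\Big(\sum_iN_ix_i^2\Big)^{1/2}\le\theta\Big(\frac{X}{\min_i\gamma_i}\Big)^{1/2}\le C\theta .
$$

\head{Step 3 [Cost].} By \eqref{weak}, $1-W\le1-U\le J^*(S(t))$. Integrating \eqref{master} and using $V(t_f)\ge0$,
$$
\int_0^{t_f}\big(j-J^*(S)\big)\,dt\le V(0)+C\phi\,t_f+C\Lambda .
$$
This is the claimed bound. \fin

Steps 1 and 2 also apply to the frozen model, with $\omega=0$. There they bound $X$ for all times, uniformly in $\phi\le1$.

\head{Proof of Theorem 3:} Let $x^*=I^*/\theta$, $U^*=1-J^*$ and $\xi=x-x^*$. Fix $\lambda\ge1$ and the initial state.

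\head{Step 1 [Small hysteresis keeps the state near the optimum].} We claim that $\limsup_{t\to\infty}(|\xi|+|\dot\xi|)$ tends to zero with $\phi$. The function $U$ is coercive and $x^*$ is its only nonnegative minimizer. So it suffices to show, for each $\delta\in(0,J^*)$, that $\limsup W\le U^*+\delta$ when $\phi$ is small.

Suppose that this fails along a sequence $\phi_l\to0$. The functions $x,\dot x,\ddot x$ are bounded uniformly in $l$. Along a subsequence, the trajectories converge in $C^1$ on compact intervals and the inputs converge weakly$^*$. The signals $\sigma_k$ converge locally uniformly, so the limit is a trajectory of the ideal law. Its energy tends to $U^*$ by Theorem 1.

Thus, for large $l$, the energy first falls below $U^*+\delta/2$. On some later interval it climbs from $U^*+\delta/2$ to $U^*+\delta$ while staying between these values. By \eqref{E1}, the length of that interval tends to infinity and the average of $D$ over it is $O(\phi_l)$. It therefore contains a unit interval on which $\int D=O(\phi_l)$. On these unit intervals $\dot x\to0$ uniformly, because $\ddot x$ is bounded. Step 1 of the proof of Theorem 1 now yields a balanced pair with $U^*<U(\bar x)<1$. This contradicts Proposition 1(a) if $\bar x\ne0$, and $U(0)=1$ otherwise. The claim is proved.

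From now on $C,\kappa_1,\kappa_2,\dots$ are positive constants independent of $\lambda$, $\phi$ and the initial state. All estimates hold for $\phi$ small and then $t$ large.

\head{Step 2 [The switching signals are $O(\phi)$].} The sites are well mixed, so $\eta_k=h_k^Tx$ and $B_k=c_kh_kh_k^T$ with $h_k=\sqrt{b_k/c_k}\,\pi_k$. Let $\mathcal A=\{k:\eta_k(x^*)=1\}$, and let $v^*$ be the plan in the definition of nondegeneracy. The pair $(x^*,v^*)$ is balanced, so $\mathcal A$ is nonempty. By Step 1, $v_k=v_k^*\in\{0,1\}$ for $k\notin\mathcal A$. With $Q=G-B(v^*)$, equation \eqref{mech} becomes
\begin{equation}\label{loc}
GP\ddot\xi+GT\dot\xi+Q\xi=\sum_{k\in\mathcal A}(v_k-v_k^*)\,c_k\eta_kh_k .
\end{equation}
Let $\mathcal K=\{z:h_k^Tz=0\ \text{for all }k\in\mathcal A\}$. Write $\xi=\xi'+\xi''$, where $\xi'\in\mathcal K$ and $\xi''$ lies in the $GP$-orthogonal complement of $\mathcal K$. Put $s=\lambda\xi''+\dot\xi''$. For $k\in\mathcal A$ we have $\sigma_k=h_k^Ts$, and $\sum_{k\in\mathcal A}|h_k^Ts|$ is a norm on the complement. By \eqref{loc},
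$$
\frac12\frac d{dt}\,s^TGPs=\sum_{k\in\mathcal A}(v_k-v_k^*)c_k\eta_k\sigma_k+s^T\varrho,\qquad \varrho=(\lambda GP-GT)\dot\xi-Q\xi .
$$
By \eqref{law}, $(v_k-v_k^*)\sigma_k\le-\min(v_k^*,1-v_k^*)|\sigma_k|+2\phi$. By Step 1, $\varrho$ and the differences $\eta_k-1$, $k\in\mathcal A$, are as small as we wish. The derivative is therefore at most $-\kappa_1|s|+C\phi$. Hence $|s|\le C\phi$ for large $t$. From $\dot\xi''=-\lambda\xi''+s$ we obtain
\begin{equation}\label{perp}
|s|\le C\phi,\qquad|\xi''|\le C\phi/\lambda,\qquad|\dot\xi''|\le C\phi .
\end{equation}

\head{Step 3 [The displacement is $O(\phi/\lambda)$].} If $\mathcal K\neq\{0\}$, let the columns of $\Pi$ be a basis of $\mathcal K$ and write $\xi'=\Pi u$. Multiplying \eqref{loc} by $\Pi^T$ removes the input:
$$
\Pi^TGP\Pi\,\ddot u+\Pi^TGT\Pi\,\dot u+\Pi^TQ\Pi\,u=-\Pi^TGT\dot\xi''-\Pi^TQ\xi'' .
$$
The three matrices on the left are positive definite. For the third, recall that $Q$ is positive semidefinite, that its kernel is at most the line through $x^*$, and that $x^*\notin\mathcal K$. So this damped linear system is exponentially stable. Its transfer matrix from $\xi''$ to $u$ is strictly proper and does not involve $\lambda$. Together with \eqref{perp}, this gives
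\begin{equation}\label{disp}
|\xi|\le C\phi/\lambda .
\end{equation}

\head{Step 4 [The mean square velocity is at least of order $\phi^2$].} Let $\hat v\in\{0,1\}^m$ agree with $v^*$ outside $\mathcal A$, and put $d=\sum_{k\in\mathcal A}(\hat v_k-v_k^*)c_kh_k$. If $d$ were zero, $(x^*,\hat v)$ would be balanced and $\hat v$ would be optimal. Nondegeneracy excludes this. While $v(t)=\hat v$, equation \eqref{loc} and Step 1 give
$$
\frac d{dt}\,d^Ts=d^T(\lambda\dot\xi+\ddot\xi)\ge\tfrac12\,d^T(GP)^{-1}d\ge\kappa_2 .
$$
As $|s|\le C\phi$, no interval without a switching is longer than $C\phi$. So there is a constant $\ell$, independent of $\lambda$ and $\phi$, such that in every window of length $\ell\phi$ some site $k\in\mathcal A$ switches twice.

In that window $\sigma_k$ takes both values $\pm\phi$. By \eqref{perp}, $\lambda(\eta_k-1)$ varies there by at most $C\lambda\ell\phi^2$, which is less than $\phi$. Hence $|\dot\eta_k|\ge\phi/2$ at some instant of the window. Since $|\ddot\eta_k|\le C$ by \eqref{loc}, we have $|\dot\eta_k|\ge\phi/4$ on a fixed fraction of the window. Thus
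\begin{equation}\label{kin}
\liminf_{t\to\infty}\frac1t\int_0^t|\dot x|^2\ge\kappa_3\phi^2 .
\end{equation}
Also $|\dot\sigma_k|\le\lambda|\dot\eta_k|+|\ddot\eta_k|\le C$. So consecutive switchings of one site are at least $2\phi/C$ apart.

\head{Step 5 [Velocity lowers the cost].} Let $z_i=x_i/x_i^*$, $r_i=\dot x_i/x_i$ and
$$
\Theta=\sum_iG_{ii}(x_i^*)^2(P_{ii}r_i+T_{ii}\log z_i),\qquad K^*=\sum_iG_{ii}P_{ii}(x_i^*)^2r_i^2 .
$$
Multiply row $i$ of \eqref{mech} by $(x_i^*)^2/x_i$ and add the rows. Since $\ddot x_i/x_i=\dot r_i+r_i^2$,
$$
\dot\Theta+K^*+x^{*T}Gx^*=\sum_{i,l}B(v)_{il}\,x_i^*x_l^*\frac{z_l}{z_i}+\sum_i\frac{f_ix_i^*}{z_i}.
$$
By symmetry of $B(v)$, we may replace $z_l/z_i$ with $\frac12(z_l/z_i+z_i/z_l)=1+O(|\xi|^2)$. Also $1/z_i=2-z_i+O(|\xi|^2)$. Therefore
$$
\dot\Theta+K^*=1-j-L(x^*,v)+O(|\xi|^2).
$$
Here $L(x^*,v)=1-J^*$, because $v$ differs from $v^*$ only on $\mathcal A$. The function $\Theta$ is bounded and $K^*\ge\kappa_4|\dot x|^2$. Averaging and using \eqref{disp} and \eqref{kin},
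$$
\limsup_{t\to\infty}\frac1t\int_0^tj\le J^*-\kappa_3\kappa_4\phi^2+C\phi^2/\lambda^2 .
$$
It remains to choose $\lambda_0\ge1$ with $C/\lambda_0^2\le\kappa_3\kappa_4/2$. \fin

\subsection{SAIR and SEAIR control}

In the network \emph{SEAIR model}, each group has an asymptomatic class $A$ and obeys
$$
\dot E=SF-\epsilon E,\qquad\dot A=\epsilon E-(\epsilon_1+\epsilon_2)A,\qquad\dot I=\epsilon_1A-\gamma I .
$$
The group index is omitted, and all rates are positive and may depend on the group. In the \emph{SAIR model} there is no exposed class, and $SF$ replaces $\epsilon E$ in the second equation. In both models the infectious fraction $A+I$ replaces $I$ in the force of infection, in the signals and in the costs. The diagonal entries of $G$ become $N/(S\mu)$, where
$$
\mu=\frac a{\gamma(\epsilon_1+\epsilon_2)},\qquad a=\gamma+\epsilon_1,
$$
so that $\mu$ is the mean infectious period.

For SEAIR we use the ideal law with arbitrary gains. For SAIR the derivative of the signal depends on $v$, so we take $\sigma_k=y_k/I_{0,k}-1$. Note that $A+I=(\dot I+aI)/\epsilon_1$. For well-mixed sites and common rates, this choice is therefore the original law applied to the symptomatic cases, with gain $a$ and rescaled thresholds.

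\head{Proposition 3 [Extension of Theorem 1].} {\it With these conventions, Theorem 1 holds for the frozen SAIR and SEAIR networks, with $A+I$ in place of $I$.}
\medskip

\noindent{\bf Proof:} For each group put $x=(A+I)/\theta$ and $w=\dot I/(\epsilon_1\theta)$, so that $\dot w=\dot x-aw$. Define
$$
P=\frac\mu\epsilon,\qquad T=\mu\Big(1+\frac{\epsilon_2}\epsilon\Big),\qquad\alpha=\epsilon_1\Big(\frac1\gamma-T+\gamma P\Big).
$$
For SAIR, read $1/\epsilon=0$ and $E=0$, and omit all terms containing $P$. Direct substitution gives
\begin{gather}
\psi:=P\dot x+Tx+\frac\alpha a(x-w)=\frac{\mu(E+A)+I/\gamma}\theta>0,\nonumber\\
T+\frac\alpha a=\frac1\epsilon+\frac1{\epsilon_1+\epsilon_2}+\frac1\gamma-\frac1a>0.\label{mean}
\end{gather}
Reading $P,T,\alpha$ as diagonal matrices, \eqref{mech} is replaced by
$$
G\dot\psi=G(P\ddot x+T\dot x+\alpha w)=(B(v)-G)x+f .
$$
Proposition 1 is unchanged. Add $\sum_iG_{ii}|\alpha_i|w_i^2$ to the energy $W$. Identity \eqref{Wdot}, with $\dot G=0$, then holds with
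$$
D=\sum_iG_{ii}\big[T_i\dot x_i^2+(\alpha_i-|\alpha_i|)\,w_i\dot x_i+a_i|\alpha_i|w_i^2\big].
$$
If $\alpha_i\ge0$, the bracket is at least $T_i\dot x_i^2$. If $\alpha_i<0$, it equals
$$
(T_i+\alpha_i/a_i)\,\dot x_i^2+a_i|\alpha_i|(w_i-\dot x_i/a_i)^2 .
$$
By \eqref{mean}, $D$ is at least a positive multiple of $|\dot x|^2$.

For SEAIR, the sum over sites in \eqref{Wdot} is nonpositive by \eqref{key}. For SAIR it vanishes, since $v_k\ne\chi_k$ requires $\eta_k=1$, and $\dot\eta_k=0$ almost everywhere on that set. So $W$ decreases, $x$ is bounded and $\dot x\in L^2(0,\infty)$. It follows that $w\to0$ and that the oscillation of $x$ on unit intervals tends to zero. For SEAIR, $\ddot x$ is bounded and $\dot x\to0$ as before. For SAIR this is not needed, because $\dot x$ enters neither $\psi$ nor $\sigma_k$.

In both cases $\psi_i>0$ and $\psi_i-(T_i+\alpha_i/a_i)x_i\to0$. These are the facts used in Steps 1--4 of the proof of Theorem 1. Those steps now apply, with $\diag(T_i+\alpha_i/a_i)$ in place of $T$ in Step 3. \fin

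\end{document}
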